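# Deterministic Abstractions for Markov Decision Processes: Probabilistic Planning in Polynomial Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical planning aims to solve long tasks by shallow search. In deterministic problems it succeeds: bisecting plans at subgoals puts planning in NC for tabular models and in PSPACE for succinct ones. For Markov decision processes (MDPs), the corresponding problems are P-complete and EXP-complete, and bisection fails because an option ends in a distribution over states. We show that, for approximation, this obstacle requires many chance events with high stakes. The *gamble index* of an MDP is the least $K$ such that no trajectory has more than $K$ steps whose stakes, measured in optimal cost-to-go, exceed $K$. It never exceeds the horizon, and it is at most 5 in noisy rooms domains of any size. We reduce $(1\pm\epsilon)$-approximation of the optimal values of an $n$-state MDP to $K+1$ deterministic path problems, whose edges need a lookahead of $\tilde O(K^2\log n/\epsilon^2)$ steps. Approximation is therefore in PSPACE for succinct MDPs of polynomial index, even with exponentially long horizons, and in NC for tabular MDPs of polylogarithmic index and polynomial costs. If the index bound survives small changes of the costs, near-optimal policies have the same complexity. Replacing bounded stakes by bounded moments makes the succinct problem EXP-hard again.

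## 1. Introduction

Acting well over long periods in an uncertain world is a central problem of artificial intelligence, and *Markov decision processes* (MDPs) are its standard model. *Offline* methods such as value iteration store a value for every state and propagate information by one step per sweep. *Online* methods such as tree search avoid the table, but their depth grows with the horizon. When a domain has many state variables, both the table and the horizon can be exponentially large.

Deterministic planning has a way around both difficulties. One chooses a midpoint and solves the two halves recursively, so that search depth is logarithmic in plan length (Savitch, 1970).In this paper, we ask when a hierarchy can do the same for an MDP. Consider the *rooms* domain of Bai, Srivastava, and Russell (2017), in which a robot crosses a map and each move is replaced by a random one with probability 0.2. Halfway through a long journey, the robot's position is random, so there is no single midpoint to choose. Grouping cells into rooms creates a second problem, since the grouped process is not Markov. Bai et al. restore the Markov property by conditioning on histories, and they connect rooms by options. They leave open how much search depth such a hierarchy can save while staying near the ground optimum.

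Complexity theory says that it cannot always save much. Tabular MDPs are P-complete (Papadimitriou & Tsitsiklis, 1987), and succinct MDPs are EXP-complete (Littman, 1997). The two classical ways to lower this complexity are to remove randomness and to shorten the horizon. Neither applies to long journeys in a noisy world. Yet the robot's noise seems harmless: there are many slips, and none changes the remaining cost by much.

We turn this observation into a theorem about all MDPs, with resources governed by the gamble index. The construction lets the high-level planner choose the endpoint of an option and charges for that choice according to its improbability. The resulting model is deterministic. The charge for selecting one endpoint is negligible over a long option, while the gain from good luck is negligible when stakes are small. High-stakes events are corrected in successive rounds and need not be identified beforehand.

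| Succinct MDPs | Approximating the optimal value |
|---|---|
| Deterministic | PSPACE-complete (cf. Bylander, 1994) |
| Polynomial horizon | In PSPACE (Littman, 1997) |
| Polynomial gamble index, any horizon | PSPACE-complete (Theorems 2, 5, 6) |
| Value fluctuations with bounded $k$th moment | EXP-hard (Theorem 6) |

The third class contains the first two. Our contributions are: 1) a reduction from stochastic to deterministic planning whose depth does not depend on the horizon; 2) polynomial-space and parallel approximation schemes for values and, under a robust version of the index, for policies; and 3) hardness results that delimit these schemes.

Section 2 fixes notation, and Section 3 discusses earlier work. Section 4 describes the algorithms, and Section 5 analyzes them. Section 6 bounds the index of some example domains. Section 7 concludes.

## 2. Background

This section introduces the planning model, its representations, and the two kinds of abstraction.

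### 2.1 Goal-Directed MDPs

**Definition 1** (MDP)**.** *An MDP is a tuple $\langle S,A,T,c,g\rangle$ with $n\ge2$ states, finitely many actions, transition probabilities $T(s'\mid s,a)$, and an absorbing, cost-free goal $g$. Costs satisfy $c(s,a)\ge1$ for $s\ne g$. From every state, some policy reaches $g$ with probability one.*

A *pair* is a non-goal state together with an action. Its *outcomes* are its successors of positive probability. A *trajectory* follows arbitrary actions and arbitrary outcomes. Every state counts as reachable from itself. A set of states is *closed* if no trajectory leaves it.

Write $\mathbb E_{s,a}$ for expectation over $s'\sim T(\cdot\mid s,a)$, and define

$$Q_U(s,a)=c(s,a)+\mathbb E_{s,a}U(s'),\qquad (\mathcal BU)(s)=\min_aQ_U(s,a),$$

with $(\mathcal BU)(g)=U(g)$. Norms are maximum norms, and inequalities between functions are pointwise.

We use the following fact, which holds for any positive costs (Bertsekas & Tsitsiklis, 1991). The optimal expected total cost $V^*$ is the unique real-valued solution of $U=\mathcal BU$ with $U(g)=0$, and every policy greedy for $V^*$ is optimal.

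For $r:S\to[-1/2,1/2]$ with $r(g)=0$, let $V_r$ be the optimal value under costs $c(s,a)+r(s)$. Thus $V_r=\mathcal BV_r+r$. Since $V_r\le(1+2\|r-r'\|)V_{r'}$, the map $r\mapsto V_r$ is continuous.

### 2.2 Representations

A *tabular* MDP lists its rational probabilities and costs. In a *succinct* MDP, states and actions are bit strings. One Boolean circuit computes costs, and another is a simulator that maps a state, an action, and uniform random bits to the next state. NC denotes polylogarithmic parallel time with polynomially many processors.

### 2.3 State and Action Abstraction

A *state abstraction* is a partition $X$ of $S$, whose classes are called abstract states. An *option* is a policy with a termination rule (Sutton, Precup, & Singh, 1999). Planning with options ordinarily requires their termination distributions. Our abstract model will use a single endpoint instead.

## 3. Related Work

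Hauskrecht, Meuleau, Kaelbling, Dean, and Boutilier (1998) obtained near-optimal hierarchies by building a macro-action for each point in a grid of exit values. The number of macros is exponential in the number of exits. Isaza, Szepesvári, Bulitko, and Greiner (2008) and Barry, Kaelbling, and Lozano-Pérez (2011) built abstractions that support deterministic high-level search. Jothimurugan, Bastani, and Alur (2021) bounded the loss of subgoal options when the subgoal regions are bottlenecks. We need no bottlenecks, and our subgoals need not be reliably reachable.

Parascandolo et al. (2020) and Park, Oberai, Atreya, and Levine (2025) applied bisection to tree search and to value learning. The latter work assumes deterministic dynamics, where splitting a shortest path is exact.

Yoon, Fern, and Givan (2007) determinized an MDP by letting the planner choose outcomes. Kaelbling and Lozano-Pérez (2013) charged such choices a combination of cost and negative log-probability. Our edges apply that charge to multi-step policies, through the exponential utility of Howard and Matheson (1972). The comparison of a sum with its largest term in Lemma 1 is familiar from work on the joint spectral radius (Blondel & Nesterov, 2005). Armstrong and Cardaliaguet (2015) proved a related approximate dynamic programming principle for viscous Hamilton–Jacobi equations. Our final smoothing step anchors a fixed-point iteration, as in Halpern (1967).

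Maillard, Mann, and Mannor (2014) and Zanette and Brunskill (2019) showed that the one-step variance of the optimal value governs the statistical difficulty of an MDP. We give a computational counterpart, and show that variance is not sufficient for it. Our hardness proof adapts the protocols of Lund, Fortnow, Karloff, and Nisan (1992) and Goldwasser, Kalai, and Rothblum (2015).

## 4. The Main Approach

This section constructs the deterministic abstraction and the algorithms that use it. Fix an integer $K\ge1$ and an accuracy $0<\epsilon\le1/2$, and set

$$\eta=\frac\epsilon2,\quad \beta=\frac{\eta}{K^2},\quad \delta=\frac{\lceil\log_2n\rceil}{\beta},\quad \lambda=\frac{\eta}{4\delta},\quad L=1+\left\lceil\frac1\lambda\ln\frac1\lambda\right\rceil .$$

The lookahead $L$ is $\tilde O(K^2\log n/\epsilon^2)$.

### 4.1 Pricing Outcomes

For $U:S\to[0,\infty]$, the risk-seeking action value is

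$$Q^\beta_U(s,a)=c(s,a)-\frac1\beta\ln\mathbb E_{s,a}e^{-\beta U(s')}.$$

It describes a planner that may change the outcome distribution at a price of $1/\beta$ per unit of relative entropy. Jensen's inequality gives $Q^\beta_U\le Q_U$.

Such a planner will buy a win in any lottery with a large enough prize. To correct this, we allow a finite *floor* $h(s,a)\ge0$ on each action value:

$$(\mathcal GU)(s)=\min_a\max\{Q^\beta_U(s,a),\,h(s,a)\},\qquad(\mathcal GU)(g)=U(g).$$

The operator $\mathcal G$ is monotone, and it is nonexpansive on finite functions. In the coordinates $z=e^{-\beta U}$ it becomes

$$(\mathcal Ez)(s)=\max_a\min\{e^{-\beta c(s,a)}\mathbb E_{s,a}z(s'),\ e^{-\beta h(s,a)}\},\qquad(\mathcal Ez)(g)=z(g).\tag{1}$$

### 4.2 Automatic Action Abstraction

For a state or set of states $m$, let $\langle m,v\rangle$ be the function equal to $v\ge0$ on $m$ and to $+\infty$ elsewhere.

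**Definition 2** (Priced Option)**.** *The price of the option from $s$ to $m$, with continuation cost $v$, is*

$$w(s,m;v)=\min_{0\le t\le L}(\mathcal G^t\langle m,v\rangle)(s).$$

With zero floors, the $t$th term equals $v-\beta^{-1}\ln\max_\pi\mathbb E^\pi[e^{-\beta C_t}\mathbf 1\{s_t=m\}]$, where $C_t$ is the cost of the first $t$ steps. All the ways of arriving at $m$ contribute to this expectation.

In general, $w$ is nondecreasing in $v$, and it is 1-Lipschitz in $v$ when finite. It also satisfies $w(s,m;v)\ge v$ and $w(m,m;v)=v$.

The price of a path $s=m_0,m_1,\ldots,m_j=g$ is

$$w(m_0,m_1;\,w(m_1,m_2;\,\cdots w(m_{j-1},g;0))).$$

Let $D(s)$ be the least price of a path from $s$. It is finite because the goal is reachable. Removing a cycle never increases a price, so paths without repeated states suffice. Hence $D(s)=w_{\lceil\log_2n\rceil}(s,g;0)$, where

$$w_0=w,\qquad w_{j+1}(s,m;v)=\min_{u\in S}w_j\big(s,u;\,w_j(u,m;v)\big).\tag{2}$$

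Equation 2 is a hierarchy of subgoals with logarithmic depth and no chance nodes.

### 4.3 The Main Algorithm

```
Solve(h)
    compute D by Equation 2;  D_0 ← D
    for j = 1, ..., L−1:  D_j ← λD + (1−λ) 𝒢 D_{j−1}
    return U^h = D_{L−1}

Evaluate
    h ← 0
    for i = 0, ..., K:
        U ← Solve(h)
        h(s,a) ← Q_U(s,a) for every pair
    return U

Plan
    h ← 0;  F ← {g};  U(g) ← 0
    for i = 0, ..., K:
        U(s) ← Solve(h)(s) for every s ∉ F
        F ← {s : |U − ℬU| ≤ ε at every state reachable from s}
        h(s,a) ← Q_U(s,a) for every pair with s ∉ F
                 whose outcomes all lie in F
    return the policy s ↦ argmin_a Q_U(s,a)
```

**Solve** computes the deterministic distances and spreads their error over primitive steps. **Evaluate** alternates this computation with one ordinary Bellman backup. **Plan** also freezes a closed set $F$ on which its values are certified.

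In an implementation, **Solve** returns a nonnegative rational function that vanishes at $g$ and is within $\eta/4$ of $U^h$. The analysis allows for this rounding.

## 5. Theoretical Results

This section proves convergence of the inner routine, the guarantees for values and policies, and the complexity bounds.

### 5.1 Convergence Results with Action Abstraction

The first lemma bounds the charge for choosing an endpoint. The bound does not grow with the length of the option.

**Lemma 1.** *Let $X$ be a partition of $S$, let $U\ge0$ be finite, and put $u_y=\min_{s\in y}U(s)$. For every $t\ge0$,*

$$\min_{y\in X}\mathcal G^t\langle y,u_y\rangle\le\mathcal G^tU+\frac{\ln|X|}{\beta}.$$

*Proof.* For nonnegative numbers, $\min(a+a',b)\le\min(a,b)+\min(a',b)$. Thus $\mathcal E$ in Equation 1 is monotone and subadditive on nonnegative vectors, and so is $\mathcal E^t$. Since $e^{-\beta U}\le\sum_ye^{-\beta\langle y,u_y\rangle}$,

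$$e^{-\beta\mathcal G^tU}\le\sum_ye^{-\beta\mathcal G^t\langle y,u_y\rangle}\le|X|\max_ye^{-\beta\mathcal G^t\langle y,u_y\rangle}.$$

Taking logarithms proves the claim. □

**Theorem 1.** *For every MDP and all floors $h$, we have $U^h(g)=0$ and $\|\mathcal GU^h-U^h\|\le\eta/2$. Moreover, $U^h(s)$ depends only on the floors at states reachable from $s$.*

*Proof.* Prepending an option to an optimal path gives

$$D\le\mathcal G^t\langle m,D(m)\rangle\qquad(m\in S,\ 0\le t\le L).\tag{3}$$

Lemma 1, applied to the partition into singletons, then gives $D\le\mathcal G^LD+\delta$.

For $s\ne g$, the first option on an optimal path without repetitions gives $D(s)=(\mathcal G^t\langle m,D(m)\rangle)(s)$ for some $m\neq s$ and $1\le t\le L$. Equation 3 with $t-1$, together with monotonicity, yields $D(s)\ge(\mathcal GD)(s)$. Therefore

$$D\ge\mathcal GD\ge\cdots\ge\mathcal G^LD\ge D-\delta.\tag{4}$$

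Continue the iteration of **Solve** to $D_L$. By Equation 4 and induction, $\mathcal G^jD\le D_j\le D$. In particular, $\|\mathcal GU^h-D\|\le\delta$ and $\|D_1-D_0\|\le\delta$. The iteration contracts by the factor $1-\lambda$, so

$$\|D_L-D_{L-1}\|\le(1-\lambda)^{L-1}\delta\le\lambda\delta.$$

It follows that

$$\mathcal GU^h-U^h=(D_L-D_{L-1})+\lambda(\mathcal GU^h-D)$$

has norm at most $2\lambda\delta=\eta/2$.

All iterates vanish at $g$. Backups at $s$, and paths of finite price from $s$, involve only states reachable from $s$. □

By nonexpansiveness, every $U$ within $\eta/4$ of $U^h$ satisfies

$$\|\mathcal GU-U\|\le\eta.\tag{5}$$

### 5.2 Optimality Results for Values and Policies

We now define the parameter on which the guarantees depend.

**Definition 3** (Stakes)**.** *For a finite function $V$, the surprise of an outcome $s'$ of $(s,a)$ is*

$$\Delta=(\mathcal BV)(s)-c(s,a)-V(s').$$

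*The stakes of the pair under $V$ are the least $\kappa\ge0$ such that $\Delta\le\kappa$ for every outcome and $\mathbb E_{s,a}\max(\Delta,-\kappa)\le0$.*

Always $\mathbb E\Delta\le0$. Small stakes mean that no outcome is a large windfall, and that the action does not become attractive when large losses are capped.

If the values of all outcomes lie within $\kappa$ of each other, the stakes are at most $\kappa$. Indeed, $\Delta-\mathbb E\Delta$ then lies in $[-\kappa,\kappa]$, has mean zero, and dominates $\max(\Delta,-\kappa)$.

**Definition 4** (Gamble Index)**.** *The gamble index is the least integer $K\ge1$ such that no trajectory has more than $K$ steps with stakes above $K$ under $V^*$. The $\epsilon$-robust index is defined in the same way, using for each pair the supremum of its stakes under $V_r$ over $\|r\|\le\epsilon$.*

Both indices equal 1 for deterministic MDPs. Both are at most $H$ if every trajectory reaches the goal within $H$ steps.

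Suppose that the index in question is at most $K$. Call a pair a *gamble* if the corresponding stakes exceed $K$. Let $S_i$ consist of the states from which no trajectory has more than $i$ gambles. Each $S_i$ is closed, $S_0$ has no gambles, and $S_K=S$. A gamble at a state of $S_i$ has all its outcomes in $S_{i-1}$. The algorithms are given none of these sets.

**Lemma 2.** *If $(s,a)$ has stakes at most $K$ under $V\ge0$, then for $0\le\theta\le1$,*

$$Q^\beta_{\theta V}(s,a)\ge\theta(\mathcal BV)(s)+(1-\theta)c(s,a)-\eta/2.$$

*Proof.* The left side equals $\theta(\mathcal BV)(s)+(1-\theta)c(s,a)-\beta^{-1}\ln\mathbb Ee^{\beta\theta\Delta}$. The variable $\max(\Delta,-K)$ dominates $\Delta$, lies in $[-K,K]$, and has nonpositive mean. Hoeffding's lemma gives $\ln\mathbb Ee^{\beta\theta\Delta}\le\beta^2K^2/2=\beta\eta/2$. □

**Lemma 3.** *Let $R\subseteq S\setminus\{g\}$, let $p:R\to(-1,\infty)$, and let $U,W\ge0$ be finite. Suppose that $W\le\mathcal GW+p$ and $U\ge\mathcal GU+p$ on $R$. Suppose also that $W\le U$ at every state outside $R$ that can follow a state of $R$. Then $W\le U$ on $R$.*

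*Proof.* Put $z=e^{-\beta U}$ and $z'=e^{-\beta W}$. If $\mu=\max_R(z-z')$ is positive and is attained at $s$, then Equation 1 gives

$$\mu\le e^{-\beta p(s)}(\mathcal Ez-\mathcal Ez')(s)\le e^{-\beta(p(s)+1)}\mu<\mu,$$

a contradiction. □

**Theorem 2.** *If the gamble index is at most $K$, then **Evaluate** returns $U$ with*

$$(1-\epsilon)V^*\le U\le(1+\epsilon)V^*.$$

*Proof.* Let $U_i$ and $\mathcal G_i$ be the function and operator of round $i$. We prove by induction that $U_i\le\overline W=(1+\eta)V^*$ everywhere, and that $U_i\ge\underline W=(1-\epsilon)V^*$ on $S_i$.

For the upper bound, the floors are at most $Q_{\overline W}$: they are zero in round 0, and equal $Q_{U_{i-1}}$ afterwards. Since costs are at least one,

$$\mathcal G_i\overline W\le\mathcal B\overline W\le\overline W-\eta$$

away from the goal. Equation 5 and Lemma 3 with $p=\eta$ give $U_i\le\overline W$.

For the lower bound, take a pair $(s,a)$ with $s\in S_i$. If it is not a gamble, Lemma 2 gives

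$$Q^\beta_{\underline W}(s,a)\ge\underline W(s)+\epsilon-\eta/2\ge\underline W(s)+\eta.$$

If it is a gamble, then $i\ge1$ and its outcomes lie in $S_{i-1}$. Its floor therefore satisfies

$$h(s,a)=Q_{U_{i-1}}(s,a)\ge Q_{\underline W}(s,a)\ge\underline W(s)+\epsilon.$$

Thus $\underline W\le\mathcal G_i\underline W-\eta$ on $S_i\setminus\{g\}$. Since $S_i$ is closed, Equation 5 and Lemma 3 with $p=-\eta$ give $\underline W\le U_i$ on $S_i$. Taking $i=K$ completes the proof. □

Accurate values do not by themselves give a good greedy policy, because an error of $\epsilon V^*$ can dwarf the difference between two actions. The next theorem shows that **Plan** produces the *exact* value function of a nearby MDP.

**Theorem 3.** *If the $\epsilon$-robust index is at most $K$, then **Plan** ends with $U=V_r$ for some $\|r\|\le\epsilon$. Its stationary policy $\pi$ satisfies, at every state,*

$$V^\pi\le\frac{1+\epsilon}{1-\epsilon}V^*.$$

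*Proof.* The set $F$ is closed, and the values and floors on it are never changed. Hence $F$ only grows. By the last statement of Theorem 1, the frozen values stay within $\eta/4$ of the current $U^h$. So Equation 5 holds in every round.

We show by induction that $S_i\subseteq F$ after round $i$. Consider round $i$ just after $U$ is updated, and put $R=S_i\setminus F$. The set $R\cup F$ is closed. Each floor on $R$ is either zero, or equals $Q_U$ for a pair whose outcomes lie in $F$. By the induction hypothesis, every gamble on $R$ is of the second kind.

Let $p=U-\mathcal GU$, so that $\|p\|\le\eta$. For $q\in[0,\eta]^R$, define

$$r=\begin{cases}U-\mathcal BU&\text{on }F,\\ p-q&\text{on }R,\\ 0&\text{elsewhere,}\end{cases}\qquad \Psi(q)=(\mathcal BV_r-\mathcal GV_r)\big|_R.$$

Then $\|r\|\le\epsilon$. Uniqueness for the Bellman equation on the closed set $F$ gives $V_r=U$ there.

We claim that $\Psi(q)\in[0,\eta]^R$. Every floor on $R$ is zero or equals $Q_{V_r}$, so $\mathcal GV_r\le\mathcal BV_r$ on $R$. For the other direction, take $s\in R$. A gamble at $s$ has floor $Q_{V_r}(s,a)\ge(\mathcal BV_r)(s)$. Any other pair at $s$ has $Q^\beta_{V_r}(s,a)\ge(\mathcal BV_r)(s)-\eta$, by Lemma 2 with $\theta=1$. This proves the claim.

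The map $\Psi$ is continuous, so Brouwer's theorem gives a fixed point $q$. For the corresponding $r$,

$$V_r=\mathcal BV_r+p-q=\mathcal GV_r+p\quad\text{on }R.$$

The function $U$ solves the same equation on $R$ and agrees with $V_r$ on $F$. Applying Lemma 3 in both directions gives $U=V_r$ on $R$. Therefore $|U-\mathcal BU|=|r|\le\epsilon$ throughout the closed set $R\cup F$. The updated $F$ thus contains $S_i$.

After round $K$ we have $F=S$, so $U=V_r$ with $r=U-\mathcal BU$. Since $r$ does not depend on the action, $\pi$ is optimal for the costs $c+r$. Finally, $(1-\epsilon)c\le c+r\le(1+\epsilon)c$ gives

$$(1-\epsilon)V^\pi\le V_r\le(1+\epsilon)V^*.\qquad\square$$

The last paragraph uses only $F=S$, which the algorithm can check. If $K$ is unknown, one can double it until this certificate holds.

### 5.3 Optimality Results with State Abstraction

When all stakes are small, a state abstraction removes the dependence of the lookahead on the number of ground states. No histories or occupancy weights are needed to estimate values.

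**Theorem 4.** *Suppose that all stakes under $V^*$ are at most $K$. Let $X$ be a partition with $\{g\}\in X$, such that $V^*$ varies by at most $\alpha$ within each class. Choose any representatives $s_x\in x$. Put $\Lambda=2\alpha+\beta^{-1}\ln|X|$, take an integer $t\ge\Lambda/\epsilon$, and use zero floors. Give the edge from $x$ to $y$ the length*

$$\ell(x,y)=\alpha+(\mathcal G^t\langle y,0\rangle)(s_x).$$

*Then the shortest-path distance $d(x)$ to $\{g\}$ satisfies*

$$(1-\epsilon)V^*(s_x)\le d(x)\le\frac{V^*(s_x)}{1-\epsilon}+\Lambda.$$

*Proof.* With zero floors, $\mathcal G$ commutes with adding nonnegative constants. Lemma 2 shows that $W=(1-\epsilon)V^*$ satisfies $W\le\mathcal GW$. Applying $\mathcal G^t$ to $W\le\langle y,W(s_y)+\alpha\rangle$ gives $W(s_x)\le\ell(x,y)+W(s_y)$. Summing along a path proves the lower bound.

Since $\mathcal G^tV^*\le V^*$, Lemma 1 gives for each $x$ a class $y$ with

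$$\ell(x,y)+V^*(s_y)\le V^*(s_x)+\Lambda.$$

If $y\ne\{g\}$, then $\ell(x,y)\ge t\ge\Lambda/\epsilon$. In that case $(1-\epsilon)\ell(x,y)\le V^*(s_x)-V^*(s_y)$. Following these edges strictly decreases the value, so it leads to the goal. Summing proves the upper bound, with $\Lambda$ paid on the last edge. □

### 5.4 Complexity Results

**Theorem 5.** *For an input of size $N$, **Evaluate** and **Plan** can be implemented as follows.*

*(a) For a succinct MDP, the value or action at a given state is computed in space polynomial in $N$, $K$, and $1/\epsilon$.*

*(b) For a tabular MDP with costs at most $C$, all values and actions are computed in parallel time polynomial in $K$, $1/\epsilon$, and $\log(NC)$. The number of processors is polynomial in $N$, $C$, $K$, and $1/\epsilon$.*

*Proof.* We first bound the precision. Let $C$ bound the costs, and let every positive probability be at least $2^{-b}$. In both representations, $b$ and $\log C$ are polynomial in $N$.

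A path of one-step options shows that $D\le\max h+n(C+b/\beta)$. Each new floor is at most $C+\max D+1$. Hence every $D$ is bounded by

$$B=\lceil(K+1)(n+2)(C+b/\beta)\rceil.$$

Since $w(s,m;v)\ge v$, capping all prices at $B$ does not change $D$. The capped functions $w_j$ are 1-Lipschitz in $v$.

Compute each backup within $\zeta=1/\lceil12nL/\eta\rceil$, on the grid of multiples of $\zeta$. The error in $w$ is at most $L\zeta$. Each level of Equation 2 at most doubles the error, and smoothing adds at most $L\zeta$. The total is at most $3nL\zeta\le\eta/4$.

To evaluate $Q^\beta_U$, first subtract the smallest outcome value, if it is finite. The remaining expectation lies in $[2^{-b},1]$, so polynomially many bits suffice.

For (a), recompute each quantity when it is needed instead of storing it. Sums and minima are evaluated by enumerating states, actions, or random strings. Reachability, needed for $F$, is decided by bisection. Each recursive call stores polynomially many bits. One round adds $O(L+\log n)$ to the recursion depth, so the total depth is $O(K(L+\log n))$.

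For (b), tabulate $w_j(s,m;v)$ for all states $s,m$ and all grid points $v\in[0,B]$. There are $O(K(L+\log n))$ successive stages, including the transitive closure used for $F$. Each stage consists of table lookups, minima, rational arithmetic, and approximate exponentials and logarithms. These operations are in NC. □

The result also covers discount factors exponentially close to one.

**Corollary 1.** *Consider a succinct discounted MDP with rewards in $[0,1]$ and a discount $\gamma<1$ given in binary. Suppose that the optimal values $V^\gamma$ of any two outcomes of a pair differ by at most $K$. Then $V^\gamma(s)$ can be approximated within $\epsilon/(1-\gamma)$ in space polynomial in $N$, $K$, and $1/\epsilon$.*

*Proof.* Add a clock, and enter the goal at time $H=\lceil\frac1{1-\gamma}\ln\frac2{\epsilon(1-\gamma)}\rceil$. Replace a reward $x$ at time $t$ by the cost $2-\gamma^tx$, rounded within $[1,2]$ to accuracy $\epsilon/(4H)$.

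The new value at $(s,t)$ is within $3\epsilon/4$ of $2(H-t)-\gamma^tV^\gamma(s)$. Hence all stakes are at most $K+1$. Apply Theorems 2 and 5 with relative accuracy $\epsilon/(8H(1-\gamma))$, whose inverse is polynomial. The total error is at most $\epsilon/(4(1-\gamma))+3\epsilon/4$. □

Finally, we show that the complexity class cannot be lowered, and that two natural strengthenings would imply PSPACE = EXP.

**Theorem 6.** *For succinct MDPs:*

*(a) Approximating $V^*(s)$ within a factor of 2 is PSPACE-hard for deterministic MDPs.*

*(b) For each fixed $k\ge1$, it is EXP-hard even if independent outcomes $u,u'$ of every pair satisfy $\mathbb E|V^*(u)-V^*(u')|^k\le1$.*

*(c) Approximation with relative accuracy given in binary is EXP-hard even if the $\frac12$-robust index is at most 3.*

*Proof.* Part (a) is standard. Simulate a polynomial-space machine with a clock that stops it within $\ell$ steps. Acceptance leads to the goal, and rejection leads to a corridor of $5(\ell+1)$ further steps.

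For (b), encode an exponential-time computation as $2^m$ steps of a cellular automaton on a cycle of $2^m$ cells, with $m$ polynomial. Acceptance is read from cell zero of the last row. Identify the alphabet with a subset of a field $\mathbb F$ of characteristic two, whose size is chosen below. Such fields can be constructed in time polynomial in $\log|\mathbb F|$ (Shoup, 1990).

Let $\Phi$ be a polynomial of constant degree that interpolates the local rule. Let $\rho_0$ be the multilinear extension of the first row. It can be evaluated in polynomial time, because only polynomially many cells are not blank.

Arithmetizing a Boolean formula gives an efficiently computable polynomial $I(z,x_1,x_2,x_3)$ of polynomial degree. On Boolean inputs it indicates that $(x_1,x_2,x_3)$ encodes $(z-1,z,z+1)$ modulo $2^m$. Define

$$\rho_{t+1}(z)=\sum_{x_1,x_2,x_3\in\{0,1\}^m}I(z,x_1,x_2,x_3)\,\Phi(\rho_t(x_1),\rho_t(x_2),\rho_t(x_3)).$$

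This polynomial agrees with row $t+1$ on Boolean inputs, and its degree is at most that of $I$.

Between consecutive rows, insert the summand and its partial sums, eliminating one Boolean variable at a time. We obtain polynomials $P_0,\ldots,P_\ell$ on $\mathbb F^{4m}$, where $\ell=(3m+1)2^m$. Their degrees are at most some $d$ polynomial in $m$. They satisfy

$$P_j(z)=\Gamma_j\big(z,P_{j-1}(z_1),P_{j-1}(z_2),P_{j-1}(z_3)\big),$$

where $\Gamma_j$ and the points $z_i$ are computable in polynomial time from $j$ and $z$. The computation accepts exactly when $P_\ell(0)$ equals a known symbol $v_0$.

We now build an MDP with unit costs. A state $(j,z,v)$ in layer $j$ represents the claim $P_j(z)=v$. For $j\ge1$, let $\chi$ be the curve of degree at most two that passes through $z_1,z_2,z_3$ at fixed distinct points $\xi_1,\xi_2,\xi_3\in\mathbb F$. An action is a univariate polynomial $f$ of degree at most $2d$. For a penalty $J$, the transitions are as follows.

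- If $\Gamma_j(z,f(\xi_1),f(\xi_2),f(\xi_3))=v$, the next state is $(j-1,\chi(\xi),f(\xi))$ for a uniform $\xi\in\mathbb F$.
- Otherwise, the agent enters a corridor at distance $j+J$ from the goal.
- In layer zero, a true claim leads to the goal, and a false claim leads to the corridor at distance $J$.

Unused encodings lead directly to the goal. In layer $j$ we have $V^*=j+1+J(1-\sigma)$, where $\sigma$ is the largest probability of avoiding the corridor.

At a true claim, the action $f=P_{j-1}\circ\chi$ produces only true claims, so $\sigma=1$. Any other polynomial agrees with it at no more than $2d$ points. At a false claim, this correct polynomial fails the test. By induction, a false claim therefore has $\sigma\le2dj/|\mathbb F|$.

Deterministic actions and correct polynomials cause no fluctuation in value. Every other action has $\mathbb E\sigma(u)\le2d\ell/|\mathbb F|$, so

$$\mathbb E|V^*(u)-V^*(u')|^k\le J^k\,\mathbb E[\sigma(u)+\sigma(u')]\le\frac{4d\ell J^k}{|\mathbb F|}.$$

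Take $J=8(\ell+1)$ and $|\mathbb F|\ge4d\ell J^k$, which requires only polynomially many bits. The value of $(\ell,0,v_0)$ is $\ell+1$ on acceptance and at least $5(\ell+1)$ on rejection. This proves (b).

For (c), take $J=1$, and add deterministic actions of cost 2 between any two claims in the same layer. Values within a layer differ by at most 1, so these actions leave $V^*$ unchanged. For every $\|r\|\le1/2$, they keep the values $V_r$ within a layer at most $5/2$ apart. The outcomes of each random action lie in one layer, so the robust index is at most 3. The initial value is either $\ell+1$ or at least $\ell+3/2$. Relative accuracy $1/(5\ell+10)$ distinguishes these cases. □

## 6. Example Domains

This section bounds the robust index analytically for the rooms domain and an extension of it.

### 6.1 Rooms Domain

Take any connected domain with reversible moves of unit cost. Suppose that the intended move is replaced by a random one with probability $p<1/2$.

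Two outcomes $u,u'$ of a pair are at most two moves apart. Always attempting a move toward $u'$ reduces the distance by at least $1-2p$ per step in expectation. The agent thus reaches $u'$, or the goal first, in at most $2/(1-2p)$ expected steps. Perturbed costs are at most $3/2$, so

$$|V_r(u)-V_r(u')|\le\frac3{1-2p}.$$

For the undiscounted rooms domain with $p=0.2$, the robust index is at most 5, whatever the size of the map or the arrangement of its walls. The same bound applies to noisy sliding-block puzzles and to the Towers of Hanoi, whose plans can be exponentially long. By Theorems 3 and 5, an agent with polynomial memory can act near-optimally in all of them.

### 6.2 Rooms Domain with Doors and Weather

Now add $b$ doors that are impassable until inspected. A separate inspection action reveals, once and for all, whether a door is open. Assume that the goal can be reached without using doors. Add also a weather variable that affects only the costs, which lie in $[1,C]$. At each step the weather is redrawn from a fixed distribution with probability $\nu$, and otherwise stays the same.

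Let $\omega$ be the largest difference in $V_r$ between two states that differ only in weather. The Bellman equation gives $\omega\le C+1+(1-\nu)\omega$. Combining this with the argument above, all stakes other than those of first inspections are at most

$$\kappa=(C+1)\left(\frac2{1-2p}+\frac1\nu\right).$$

A trajectory has at most $b$ first inspections, so the robust index is at most $\max\{b,\lceil\kappa\rceil\}$. This holds even when a single door changes the optimal cost by an exponential amount.

## 7. Conclusion

We have shown that approximate stochastic planning reduces to deterministic planning with a depth controlled by the gamble index rather than the horizon. For succinct MDPs of polynomial index, approximating values is in PSPACE, the class of classical planning. When the robust index is polynomial, so is choosing near-optimal actions.

These guarantees concern memory and parallel depth. The running time on succinct models remains exponential. We also do not know whether the ordinary index suffices for policies, or whether a bound on the average stakes along every trajectory suffices for values.
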